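\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\claw}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VCD}{VCD}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Poi}{Poi}

\title{Learning from biased positive examples with an imperfect concept class\\ --A characterization of the sample complexity}
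\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PU (Positive Unlabeled) learning, the positive examples are often a biased sample, and the concept class is often wrong on a small part of the population. Mansouri and Ben-David showed that either problem alone is cheap. We determine the cost of the two together. Suppose that some concept in a class of VC dimension $d$ is correct outside an unknown set from a known family $\F$. This set has mass at most $\eta$ in the target population, but may contain most of the positive sample. For every $\F$, we prove that the number of positive examples needed for error $\eps$, given enough unlabeled data and in the worst case over the class, is
\[
\frac{d+\claw_\F\big(d,\Theta(\eta/\eps)\big)}{r\eps}
\]
up to logarithmic factors. Here $r<1$ is the weight ratio, and $\claw_\F$ is a new parameter, the \emph{claw profile}, which interpolates between the claw number and the VC dimension. The learner does not know the class prior. The same formula gives the number of source labels needed in domain adaptation. It therefore determines, for every family of exceptions, how far unlabeled target data can replace source data.
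\end{abstract}

\section{Introduction}

A PU learner builds a classifier from a sample of positive instances and a sample of unlabeled ones \cite{BD20}. Think of a registry of confirmed patients and a survey of the general population. Typically the registry over-represents some kinds of patients, and the model is wrong on some rare subgroup. These two problems reinforce each other, because the subgroup that is rare in the population may fill most of the registry. A learner that trusts every positive example is then misled. A learner that discards suspicious examples may lose its only evidence about a common subgroup.

Mansouri and Ben-David \cite{MB25} showed that each problem is harmless alone. If the class is correct, selection bias with weight ratio $r$ costs a factor of about $1/r$. If there is no bias, a constant-factor approximation of the best concept can be learned at the usual VC rate, as long as the class prior is bounded away from zero.

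They also studied \emph{positive covariate shift}, where the class is correct on the target population but not on the population that supplies the positive examples. Their results there, like those of Ben-David and Urner \cite{BU12} for domain adaptation, point in two directions. Without further assumptions, even two concepts cannot be learned with a sample size independent of the domain. But if the labels are constant on the cells of a known grid, unlabeled examples can pay for the whole grid, and the number of positive examples depends only on the concept class. We ask what governs this in general. Which kinds of misspecification can be paid for with unlabeled data, and how many positive examples do the other kinds cost?

\medskip\noindent\textbf{Setups for learning with exceptions.} We describe the learner's prior knowledge by a family $\F$ of possible \emph{exception sets}. Some concept is correct outside some $f^\star\in\F$, and $f^\star$ has target mass at most $\eta$ (Definition~\ref{def:model}). Familiar setups correspond to particular choices.
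\begin{itemize}
\item $\F=\{\varnothing\}$ is realizable PU learning with positives \emph{selected at random} (SAR).
\item The family of all sets, with $\eta=0$, gives unrestricted positive covariate shift (PCS).
\item The unions of grid cells, with $\eta=0$, cover the margin assumptions of \cite{BU12,MB25}.
\item If the true labeling is known to lie in a rich class $\mathcal L$, one can take $\F=\{\ell\triangle c:\ell\in\mathcal L,\ c\in\C\}\cup\{\varnothing\}$. Then $\eta$ bounds the approximation error of $\C$.
\end{itemize}

\noindent\textbf{Our Contributions.} At a high level, this paper does the following.
\begin{enumerate}
\item It characterizes the number of positive examples, up to logarithmic factors, for \emph{every} family $\F$, both when $\eta=0$ and when $\eta>0$.
\item It proves the same characterization for domain adaptation from labeled source examples.
\item It shows that the answer is a quantitative form of the claw number, which \cite{MB25} introduced for a different purpose, namely to bound the \emph{unlabeled} sample size when there is no bias.
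\end{enumerate}
The individual results are these.
\begin{itemize}
\item \emph{Lower bound.} Theorem~\ref{thm:lower} holds for every $r<1$, that is, for arbitrarily mild bias. When $\eta>0$, it holds even for learners that know the target marginal exactly.
\item \emph{Upper bound.} Theorem~\ref{thm:upper} matches it with one proper learner and gives an explicit unlabeled sample size.
\item \emph{Consequences.} Learning is possible if and only if $\F$ has finite VC dimension. When $\eta$ is a constant fraction of $\eps$, this whole dimension must be paid in positive examples. When $\eta=0$, a ReLU network costs at most its number of parameters, whatever its depth. For some families the cost is of order $\sqrt{d\cdot\VCD(\F)}$, so no formula that adds a dimension of $\F$ to $d$ can be correct (Corollary~\ref{cor:cons}).
\end{itemize}

\begin{table}[h]
\centering
\caption{The number $b$ of positive examples, given enough unlabeled examples, in the worst case over classes of VC dimension $d$. Logarithmic factors are suppressed.}
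\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Exceptions & $b$ & Reference\\
\hline
None (realizable SAR) & $\tilde\Theta\big(\frac{d}{r\eps}\big)$ & \cite{MB25}\\
Unions of grid cells, $\eta=0$ & $\tilde O\big(\frac{d}{r^2\eps}\big)$ & \cite{MB25}\\
All sets, infinite domain, $\eta=0$ & $\infty$ & \cite{MB25}\\
\hline
Any family $\F$, $\eta=0$ & $\tilde\Theta\big(\frac{d+\claw(d,0)}{r\eps}\big)$ & Corollary~\ref{cor:main}\\
Any family $\F$, $\eta>0$ & $\tilde\Theta\big(\frac{d+\claw(d,\Theta(\eta/\eps))}{r\eps}\big)$ & Corollary~\ref{cor:main}\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Related works.} The closest works are \cite{BU12} and \cite[Section 4]{MB25}. Their lower bounds concern the \emph{total} number of examples on a finite domain or grid, and they vanish when unlabeled data are plentiful. Their algorithms delete the source examples lying in cells that the unlabeled sample misses. Our learner generalizes this idea and combines it with the rule of Liu et al.\ \cite{LLYL02}. We use the weight ratio over all measurable sets, as the lower bounds of \cite{MB25} do. Their upper bounds need it only on a restricted family of sets.

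Coudray et al.\ \cite{CKMP23} prove risk bounds under SAR when the propensities of the labeled examples are known. Lee et al.\ \cite{LMZ26} study the opposite imperfection, with unbiased positives and a biased unlabeled sample. Hanneke and Kpotufe \cite{HK19} study the value of target data when good source performance implies good target performance, which is the property that fails here.

Two ingredients of our lower bound are borrowed. Lemma~\ref{lem:moment} adapts the moment matching method from support size estimation \cite{VV11,WY19}. Blais et al.\ \cite{BFH21} earlier used support size lower bounds for testing function classes, assuming that all or most small subsets of some set are shattered. Lemma~\ref{lem:thin} is a one-sided variant of Marton's entropy coupling \cite{Mar86}. It lets us start from a witness that works only with exponentially small probability.

The longer proofs appear in the appendix.

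\section{Setting}

We identify concepts with subsets of the domain $\X$. The target distribution $\D$ over $\X\times\{0,1\}$ has marginal $\D_\X$, class prior $\alpha$, and positive distribution $\D_+=\D(\cdot\mid y=1)$. The error of a classifier $c$ is $\err_\D(c)=\Pr_{(x,y)\sim\D}[c(x)\ne y]$. The source distribution $\cS$ over $\X\times\{0,1\}$ has marginal $\cP$.

A learner receives an i.i.d.\ sample $S^P$ of $b$ examples from $\cS$ and an independent i.i.d.\ sample $S^U$ of $a$ instances from $\D_\X$. It may be randomized and improper. Throughout, $\F$ is a family of subsets of $\X$ that contains $\varnothing$.

\begin{definition}[learning with exceptions]\label{def:model}
Fix a concept class $\C$, $r\in(0,1]$ and $\eta\ge0$. A pair $(\D,\cS)$ is \emph{legal} if the following two conditions hold.
\begin{enumerate}
\item There are $c^\star\in\C$ and $f^\star\in\F$ with $\D_\X(f^\star)\le\eta$ such that, under both $\D$ and $\cS$, almost surely $y=c^\star(x)$ or $x\in f^\star$.
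\item In the \emph{PU setup}: $\alpha>0$, all source labels are $1$, and $\cP(A)\ge r\D_+(A)$ for every measurable $A$.\\ In the \emph{domain adaptation (DA) setup}: $\cP(A)\ge r\D_\X(A)$ for every measurable $A$.
\end{enumerate}
A learner \emph{$(\eps,\delta)$-learns} $\C$ with sample sizes $(a,b)$ if, for every legal pair, its output has error at most $\eps$ with probability at least $1-\delta$.
\end{definition}

In either setup, let $m_\F(d,r,\eta,\eps)$ be the least $b$ such that every class of VC dimension at most $d$ can be $(\eps,1/10)$-learned with sample sizes $(a,b)$ for some finite $a$.

The labels inside $f^\star$ are unrestricted. This generality is used only in the upper bound. In our lower bound, source and target share one deterministic labeling function.

\medskip\noindent\textbf{Notations:} For a sample $S$ and a set $A$, $|A\mid S|$ is the number of entries of $S$ in $A$, counted with multiplicity. The \emph{traces} of $\F$ on $B$ are the sets $f\cap B$ with $f\in\F$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in their arguments. We make the usual measurability assumptions, which hold automatically when $\X$ is countable.

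\section{Analysis of the Claw Profile}\label{sec:profile}

Suppose that the source contains $k$ positive examples from some region. They may be typical points of the region, in which case the region is positive. They may also be exceptions. Our parameter measures how many typical points can pass for exceptions.

\begin{definition}[claw profile]
For an integer $k\ge0$ and $\theta\in(0,1)$, let
\[
\cov(k,\theta):=\sup_Q\ \Pr_{x_1,\dots,x_k\sim Q}\big[\exists f\in\F:\ x_1,\dots,x_k\in f\text{ and }Q(f)\le\theta\big],
\]
where $Q$ ranges over the finitely supported distributions on $\X$. For integers $d\ge0$, the \emph{claw profile} of $\F$ is
\[
\claw(d,\theta):=\sup\{k:\cov(k,\theta)\ge2^{-d}\},\qquad \claw(d,0):=\inf_{\theta>0}\claw(d,\theta).
\]
\end{definition}

The function $\cov$ is non-increasing in $k$, and the profile is non-decreasing in both arguments. At $\theta=0$ the profile has a purely combinatorial description.

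\begin{proposition}\label{prop:comb}
For $k\ge1$, we have $\claw(d,0)\ge k$ if and only if for every $n\ge k$ there is a set $B\subseteq\X$ of size $n$ such that at least a $2^{-d}$ fraction of the $k$-subsets of $B$ are traces of $\F$ on $B$.
\end{proposition}

\begin{remark}
For $d=0$ the condition asks for all $k$-subsets. Hence $\claw(0,0)$ is exactly the claw number, as defined in \cite{MB25}, of the class $\{\X\setminus f:f\in\F\}$.
\end{remark}

At the other end, for constant $\theta$, the profile behaves like the VC dimension. The next proposition records this and evaluates some examples.

\begin{proposition}\label{prop:ex}
Let $d\ge1$ and $0<\theta\le1/4$.
\begin{enumerate}
\item[(i)] If $\VCD(\F)=v<\infty$, then $\lfloor\theta v\rfloor\le\claw(d,\theta)\le O(v+d)$. If $\VCD(\F)=\infty$, then $\claw(d,0)=\infty$.
\item[(ii)] If $\F$ has $O(n^w)$ traces on every $n$-point set, with any implied constant, then $\claw(d,0)\le w$.
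\item[(iii)] If $\F$ consists of $\varnothing$ and the subcubes of $\{0,1\}^n$, then
\[
\Big\lfloor\frac{n}{2\lceil\log_2(1/\theta)\rceil}\Big\rfloor\le\claw(d,\theta)\le\frac{2n+d}{\log_2(1/\theta)}.
\]
\item[(iv)] Let $\X$ be a disjoint union of $g$ infinite blocks, and let $\F$ consist of the sets that meet each block at most once. Then $\claw(0,0)=1$, $\VCD(\F)=g$, and $\claw(d,0)=\Theta(\min\{g,\sqrt{gd}\})$.
\end{enumerate}
\end{proposition}

Part (ii) applies with $w=0$ to every finite family, such as the unions of grid cells. It also applies to the sets computed by a fixed ReLU architecture with $w$ real parameters \cite{GJ95}, although the VC dimension of such a family can exceed $w$ by a factor proportional to the depth \cite{BHLM19}.

\section{Analysis of PU Learning and Domain Adaptation with Exceptions}\label{sec:main}

Every statement in this section holds in both the PU setup and the DA setup.

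\subsection{Lower bounds}

For $d\ge3$, let $d':=\lfloor(d-1)/2\rfloor$ and
\[
\C_d:=\{c\subseteq\X:\ |c|\le d'\text{ or }|\X\setminus c|\le d'\}.
\]
This class has VC dimension at most $2d'+1\le d$. It turns out to be a hardest class for every $\F$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $M$ with the following property. Let $3\le d\le|\X|$, $0<\theta\le1/32$, $0<r<1$ and $0<\eps\le(1-r)/M$. Let $H$ be an integer with $d\le H\le d+\claw(d,\theta)$. If
\[
b\le\frac{H}{Mr\eps\ln H},
\]
then no learner $(\eps,1/10)$-learns $\C_d$ in either of the following cases:
\begin{enumerate}
\item[(i)] $\eta\ge M\theta\eps$, even if the learner is given $\D_\X$;
\item[(ii)] $\eta\ge0$ is arbitrary and $a\le1/(M\theta\eps)$.
\end{enumerate}
The hard pairs have finite support, a common deterministic labeling function, and $\alpha\ge1/2$. In case (i) of the PU setup, $\cP$ and $\D_+$ have the same support, so the bound holds under SAR.
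\end{theorem}

The proof builds two worlds. A region is positive in one and negative in the other, apart from a random set of points whose labels are flipped. Two obstacles arise.

First, the flipped points carry much source mass, so they appear repeatedly in the sample and could be recognized. We choose the source weights so that flipped and unflipped points have almost the same repetition statistics. This costs the factor $\ln H$.

Second, the profile promises that a random set lies inside a light member of $\F$ only with probability $2^{-d}$. We show that a random set that is sparser by a constant factor does so with high probability, once fewer than $d'$ of its points are removed. The concept class absorbs the removed points. This is why $d$ appears inside the profile.

\subsection{Upper bounds}

The algorithms of \cite{BU12,MB25} clean the source sample before looking at the concept class. This cannot work for general $\F$. If $\F$ contains all singletons and $\D_\X$ has no atoms, then every source example lies in an exception set that the unlabeled sample misses. We instead require each concept to account for all of its mistakes with a \emph{single} exception set.

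\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} Learning with exceptions\\
\textbf{Input:} samples $S^P$ and $S^U$, and a tolerance $\tau\ge0$.
\begin{enumerate}
\item Call $c\in\C$ \emph{admissible} if some $f\in\F$ with $|f\mid S^U|\le\tau$ contains the instance of every example in $S^P$ that $c$ misclassifies.
\item Return an admissible $c$ that minimizes $|c\mid S^U|$. If there is none, return any concept.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
There is an absolute constant $M$ with the following property. Let $\VCD(\C)\le d$ with $d\ge1$, and let $\theta\in(0,1)$, $r\in(0,1]$ and $\eps,\delta\in(0,1/2)$. Suppose that $H:=d+\claw(d,\theta)$ is finite, and put $L:=\ln(H/(\eps\delta))$. If
\[
\eta\le\frac{\theta\eps}{M},\qquad b\ge\frac{MHL}{r\eps},\qquad a\ge\frac{MHL}{\theta\eps},
\]
then Algorithm~1 with $\tau=\theta\eps a/100$ $(\eps,\delta)$-learns $\C$.
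\end{theorem}

The algorithm uses neither $\alpha$ nor $r$. The proof does not use uniform convergence over $\F$, and $\VCD(\F)$ appears in neither sample size. Together, the two theorems give our main result.

\begin{corollary}[characterization]\label{cor:main}
There is an absolute constant $M$ such that the following holds for every family $\F$. Let $3\le d\le|\X|$, $0<r<1$, $0<\eps\le(1-r)/M$ and $0\le\eta\le\eps/(4M)$. Put
\[
H_-:=d+\claw\Big(d,\frac{\eta}{M\eps}\Big),\qquad H_+:=d+\claw\Big(d,\frac{M\eta}{\eps}\Big).
\]
Then
\[
\frac{H_-}{Mr\eps\ln H_-}\ \le\ m_\F(d,r,\eta,\eps)\ \le\ \frac{MH_+\ln(H_+/\eps)}{r\eps},
\]
where the left side is read as $\infty$ if $H_-=\infty$. For $\eta=0$, both $H_-$ and $H_+$ equal $d+\claw(d,0)$.
\end{corollary}

\begin{proof}
Take $M$ to be a sufficiently large multiple of the constants in the two theorems. For $\eta>0$, apply Theorem~\ref{thm:lower}(i) with $\theta=\eta/(M\eps)$ and Theorem~\ref{thm:upper} with $\theta=M\eta/\eps$.

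Now let $\eta=0$. For any finite $a$, Theorem~\ref{thm:lower}(ii) applies with a small enough $\theta$, and $\claw(d,\theta)\ge\claw(d,0)$. The profile is integer valued, so the infimum that defines $\claw(d,0)$ is attained at some $\theta>0$. Theorem~\ref{thm:upper} applies with that $\theta$.
\end{proof}

Substituting Proposition~\ref{prop:ex} gives the following.

\begin{corollary}\label{cor:cons}
In the parameter range of Corollary~\ref{cor:main}:
\begin{enumerate}
\item[(i)] $m_\F$ is finite if and only if $\VCD(\F)$ is finite.
\item[(ii)] If $\eta/\eps$ is a positive constant, then $m_\F=\tilde\Theta\big((d+\VCD(\F))/(r\eps)\big)$.
\item[(iii)] If $\eta=0$ and $\F$ has $O(n^w)$ traces on $n$ points, then $m_\F=\tilde O\big((d+w)/(r\eps)\big)$.
\item[(iv)] If $\eta=0$, $\F$ is the family of Proposition~\ref{prop:ex}(iv), and $d\le g$, then $m_\F=\tilde\Theta\big(\sqrt{gd}/(r\eps)\big)$.
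\end{enumerate}
\end{corollary}

Part (iv) shows that the profile cannot be replaced by a single number $\varphi(\F)$ added to $d$. Taking $d=3$ would force $\varphi=\tilde\Theta(g^{1/2})$, and taking $d\approx\sqrt g$ would force $\varphi=\tilde\Theta(g^{3/4})$.

\begin{remark}[realizable SAR is fragile]
Under SAR with approximation error exactly zero, $\tilde O(d/(r\eps))$ positive examples suffice \cite{MB25}. By Theorem~\ref{thm:lower}(i), any positive approximation error, however small, raises this to $\tilde\Omega((d+\claw(d,0))/(r\eps))$. This is the cost of positive covariate shift.
\end{remark}

\begin{remark}[finite unlabeled budgets]
Let $\eta=0$, let $d,r,\eps$ be as in Theorem~\ref{thm:lower}, and suppose that some learner handles $\C_d$ with sample sizes $(a,b)$. Put $\theta=\min\{1/32,1/(M\eps a)\}$ and $H=d+\claw(d,\theta)$. Theorem~\ref{thm:lower}(ii) gives $H=\tilde O(r\eps b)$. By Theorem~\ref{thm:upper}, Algorithm~1 then handles every class of VC dimension $d$ with $\tilde O(b)$ source examples and $\tilde O(H(a+1/\eps))$ unlabeled examples.
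\end{remark}

\section{Conclusion}

We determined how many positive examples, or source labels, are needed when a biased sample meets a concept class with exceptions. For every family of exceptions the answer is given by its claw profile, and one learner attains it. The characterization is tight up to logarithmic factors and a constant factor in the ratio $\eta/\eps$, in the worst case over classes of a given VC dimension. Three questions remain open: a characterization for each individual class, the removal of the factor $H$ between our bounds on the unlabeled sample size, and computationally efficient learners.

\appendix

\section{Useful Theorems}

Let $\Pi(n)$ denote the largest number of traces of a family on $n$ points. By Sauer's lemma, a family of VC dimension at most $d$ has $\Pi(n)\le(n+1)^d$, and $\Pi(n)\le(en/d)^d$ for $n\ge d\ge1$.

\begin{lemma}[relative deviations; Theorem 5.1 of \cite{BBL05}]\label{lem:rel}
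Let $\mu_n$ be the empirical distribution of $n$ i.i.d.\ draws from $\mu$, and let $\mathcal G$ be a family of sets with growth function $\Pi$. Put $\beta=\ln(8\Pi(2n)/\delta)/n$. With probability at least $1-\delta$, every $A\in\mathcal G$ satisfies $\mu(A)-\mu_n(A)\le2\sqrt{\beta\mu(A)}$ and $\mu_n(A)-\mu(A)\le2\sqrt{\beta\mu_n(A)}$. In particular,
\[
\mu(A)\le2\mu_n(A)+4\beta\qquad\text{and}\qquad\mu_n(A)\le2\mu(A)+4\beta.
\]
\end{lemma}

\begin{lemma}[covering numbers \cite{Hau95}]\label{lem:cover}
Let $\mathcal G$ have VC dimension at most $d$, where $d\ge1$. For every distribution $\mu$ and $\zeta\in(0,1]$, there is a subfamily $\mathcal G_0\subseteq\mathcal G$ of size at most $e(d+1)(2e/\zeta)^d\le(30/\zeta)^d$ such that every $A\in\mathcal G$ has $\mu(A\triangle A_0)\le\zeta$ for some $A_0\in\mathcal G_0$.
\end{lemma}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $Z$ be binomial. If $\E Z\ge u$, then $\Pr[Z<u/2]\le e^{-u/8}$. If $\E Z\le u$, then $\Pr[Z>2u]\le e^{-u/3}$.
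\end{lemma}

\begin{lemma}\label{lem:replace}
Let $\mathcal K$ be a family of subsets of $\{1,\dots,n\}$ that is closed under taking subsets, and let $k\le n$. The set of values of $k$ independent uniform draws lies in $\mathcal K$ with at least the probability that a uniformly random $k$-subset does.
\end{lemma}

\begin{proof}
Extend the set of values at random to a set of size $k$. By symmetry, the result is a uniformly random $k$-subset.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:profile}}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
\emph{If side.} Given $\theta$, take such a set $B$ with $n\ge k/\theta$, and let $Q$ be uniform on $B$. A trace of size $k$ has mass at most $\theta$. So Lemma~\ref{lem:replace} gives $\cov(k,\theta)\ge2^{-d}$.

\emph{Only if side.} Fix $n\ge k$ and let $\theta\le2^{-d-1}$. Choose $Q$ for which the probability $p$ in the definition of $\cov(k,\theta)$ is at least $2^{-d}-\theta$. Let $Y$ be the set of points of mass at most $\theta$. Every covered sample lies in $Y$, so $Q(Y)\ge p\ge2^{-d-1}$.

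Let $Q'=Q(\cdot\mid Y)$ and $\theta'=2^{d+1}\theta$. Every point has $Q'$-mass at most $\theta'$. With probability at least $p$, a sample of $k$ draws from $Q'$ lies in a member of $\F$ of $Q'$-mass at most $\theta'$.

Draw $n$ points from $Q'$ and fix a set $I$ of $k$ indices. With probability at least $p-n\theta'-n^2\theta'$, the points are distinct and some $f\in\F$ contains exactly those indexed by $I$. Averaging over $I$, we find an $n$-point set in which at least this fraction of the $k$-subsets are traces. Only finitely many fractions are possible, so letting $\theta\to0$ gives a set with fraction at least $2^{-d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) Let $Q$ be uniform on a shattered set of size $v$. Any $k\le\theta v$ draws form a trace of mass at most $\theta$. This proves the lower bound and the claim for infinite VC dimension. For the upper bound, apply Lemma~\ref{lem:rel} to $\F$ with $n=k$ and $\delta=2^{-d-1}$. Once $k$ exceeds a suitable constant times $v+d$, we have $\beta<1/8$. Then every set of mass at most $1/4$ has empirical mass less than $1$, so $\cov(k,\theta)\le2^{-d-1}$.

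(ii) By Proposition~\ref{prop:comb}, $\claw(d,0)\ge k$ implies $2^{-d}\binom nk=O(n^w)$ as $n\to\infty$. Hence $k\le w$.

(iii) Since $|\F|\le4^n$, a union bound gives $\cov(k,\theta)\le4^n\theta^k$, which proves the upper bound. For the lower bound, let $t=\lceil\log_2(1/\theta)\rceil$ and $k=\lfloor n/(2t)\rfloor$, and assume $k\ge1$. Form $t$ disjoint groups of $2k$ coordinates. Let $Q$ set one independent uniformly chosen coordinate in each group to $1$, and all other coordinates to $0$. Given any $k$ draws, fix to $0$ every coordinate that is $0$ in all of them. This subcube contains the draws and has mass at most $2^{-t}\le\theta$.

(iv) Clearly $\VCD(\F)=g$, and there are no traces of size greater than $g$. For $k\le g$, let $\pi_k=\prod_{i=0}^{k-1}(1-i/g)$. If $n$ distinct points are placed in independent uniform blocks, the expected fraction of $k$-subsets that are traces is $\pi_k$. Conversely, by Maclaurin's inequality, any $n$ points have at most $\binom gk(n/g)^k=(\pi_k+o(1))\binom nk$ traces of size $k$.

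By Proposition~\ref{prop:comb}, $\claw(d,0)$ is therefore the largest $k\le g$ with $\pi_k\ge2^{-d}$, for every $d\ge0$. The claims follow from $\pi_1=1$, from $\pi_k\le e^{-k(k-1)/(2g)}$, and from $\pi_k\ge e^{-k^2/g}$ for $k\le g/2$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{The lower bound}

The first lemma turns an event of exponentially small probability into a typical one, at the price of a few deletions.

\begin{lemma}\label{lem:thin}
Let $Y$ be finite, and let $\mathcal K\subseteq2^Y$ be closed under taking subsets. Suppose that the random set containing each $x$ independently with probability $p_x\in(0,1)$ belongs to $\mathcal K$ with probability at least $e^{-t}$. Let $\gamma\in(0,1]$, and let $A$ contain each $x$ independently with probability at most $\gamma p_x/2$. Then
\[
\E\min\{|K|:K\subseteq A,\ A\setminus K\in\mathcal K\}\le\gamma t.
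\]
\end{lemma}

\begin{proof}
Let $V$ be the first random set conditioned on belonging to $\mathcal K$. The relative entropy of the law of $V$ with respect to the unconditioned law is at most $t$. Order $Y$, and let $v_x$ be the conditional probability that $x\in V$, given which earlier points are in $V$. The chain rule gives
\[
\sum_x\E\,\kl(v_x\|p_x)\le t,
\]
where $\kl$ is the relative entropy between Bernoulli distributions.

For $v\le p$ we have $\kl(v\|p)\ge(p-v)^2/(2p)$, because the second derivative in $v$ is at least $1/p$ there. Moreover $(p-v)^2/(2p)\ge p/2-v$. Hence $(p/2-v)_+\le\kl(v\|p)$ for all $v$.

Take independent uniform variables $U_x\in[0,1]$. Generate $V$ in order, by including $x$ when $U_x\le v_x$, and let $A'=\{x:U_x\le p_x/2\}$. Then
\[
\E|A'\setminus V|=\sum_x\E(p_x/2-v_x)_+\le t.
\]
We can generate $A$ by keeping each point of $A'$ independently with a suitable probability, which is at most $\gamma$. Let $K=A\setminus V$. Then $\E|K|\le\gamma t$, and $A\setminus K\subseteq V$ belongs to $\mathcal K$.
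\end{proof}

The second lemma constructs a random source weight $\Lambda$ and a random label flip $\sigma$ for a single point. Flips are rare, and yet a point that is observed is almost as likely to be flipped as not.

\begin{lemma}\label{lem:moment}
Let $J\ge1$ be an integer and $0<\lambda\le1/(200J)$. There is a finitely supported random pair $(\Lambda,\sigma)\in[\lambda,\infty)\times\{0,1\}$ with $\E\Lambda\le3\lambda$ and $\Pr[\sigma=1]\le400J\lambda$ that has the following property. If $N\sim\Poi(\Lambda)$ given $(\Lambda,\sigma)$, then
\[
\sum_{n\ge1}\big|\Pr[N=n,\sigma=0]-\Pr[N=n,\sigma=1]\big|\le3\lambda2^{-J}.
\]
\end{lemma}

\begin{proof}
Let $u=J/12$ and $l=u/(16J^2)=1/(192J)$, so that $\lambda<l$. Let $\tilde T$ be the Chebyshev polynomial of degree $J$, moved affinely from $[-1,1]$ to $[l,u]$. It takes the values $\pm1$ alternately at points $l=z_0<\dots<z_J=u$. Let $w_0,\dots,w_J$ be the values at $\lambda$ of the Lagrange basis polynomials for these points. Then
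\[
\Delta_t:=\lambda^t-\sum_jw_jz_j^t=0\qquad\text{for }0\le t\le J.
\]
Since $\lambda<z_0$, the signs of the $w_j$ alternate. Therefore
\[
\sum_j|w_j|=|\tilde T(\lambda)|\le|\tilde T(0)|=\cosh\Big(J\ln\frac{4J+1}{4J-1}\Big)\le\cosh(2/3)<2.
\]
In particular, $|\Delta_t|\le3u^t$ for every $t$.

Give weight $1$ to the pair $(\lambda,0)$. For each $j$, give weight $\lambda|w_j|/z_j$ to the pair $(z_j,1)$ if $w_j>0$, and to the pair $(z_j,0)$ otherwise. Divide by the total weight $W\ge1$ to obtain the law of $(\Lambda,\sigma)$. Then $\E\Lambda\le\lambda+2\lambda$ and $\Pr[\sigma=1]\le2\lambda/l=384J\lambda$.

For $n\ge1$, expanding the exponentials gives
\begin{align*}
\Pr[N=n,\sigma=0]-\Pr[N=n,\sigma=1]
&=\frac{\lambda}{W\,n!}\Big(e^{-\lambda}\lambda^{n-1}-\sum_jw_je^{-z_j}z_j^{n-1}\Big)\\
&=\frac\lambda W\sum_{i\ge0}\frac{(-1)^i\Delta_{n-1+i}}{n!\,i!}.
\end{align*}
Only terms with $t:=n-1+i>J$ are nonzero. For such $t$, we have $\sum_{n+i=t+1}1/(n!\,i!)\le2^{t+1}/(t+1)!\le2^t/t!$. So the sum in the statement is at most
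\[
3\lambda\sum_{t>J}\frac{(2u)^t}{t!}\le3\lambda\sum_{t>J}\Big(\frac e6\Big)^t\le3\lambda2^{-J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=8\eps$ and $k=H-d$. Note that $d'\ge d/4$. We take $M$ large enough that $\rho\le(1-r)/1200$.

\medskip\noindent\emph{Case 1: $k<512d$.} Here $b\le513d/(Mr\eps)$, and the standard VC construction suffices (compare \cite[Section 4]{MB25}). Take distinct points $x_0,\dots,x_{d'}$. Let $\D_\X$ put mass $1-\rho$ on $x_0$ and mass $\rho/d'$ on each other point. Let $K$ be a uniformly random subset of $\{x_1,\dots,x_{d'}\}$, and label by $c^\star=\X\setminus K$.

The source puts mass $2r\rho/d'$ on each $x_i$ with $i\ge1$ (in the PU setup, on each positive one). It puts the remaining mass, which is at least $r$, on $x_0$. Since $\alpha\ge1/2$, the pair is legal with $f^\star=\varnothing$.

Changing the label of one $x_i$ changes the law of the data by at most $2br\rho/d'$ in total variation. This is at most $1/2$ for large $M$. So each $x_i$ with $i\ge1$ is misclassified with probability at least $1/4$. The error on these points is at most $\rho$ and has mean at least $\rho/4$. It therefore exceeds $\rho/8=\eps$ with probability at least $1/7$.

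\medskip\noindent\emph{Case 2: $k\ge512d$.} We proceed in four steps.

\medskip\noindent\emph{Step 1: a witness without heavy points.} Since $k\le\claw(d,\theta)$, some finitely supported $Q$ attains probability at least $\frac34\cdot2^{-d}$ in the definition of $\cov(k,\theta)$. One more independent draw from $Q$ avoids the covering set with probability at least $1-\theta$. Hence we can fix a point $x_0$ with the following property. Call a set \emph{coverable} if it lies in some $f\in\F$ with $Q(f)\le\theta$ and $x_0\notin f$. Then $k$ draws from $Q$ are coverable with probability at least $2^{-d-1}$.

Let $Z=\{x:Q(x)>16/k\}$, so $|Z|\le k/16$. We claim that $Q(Z)<1/2$. A coverable sample avoids $Z\setminus Z'$ for some $Z'\subseteq Z$ with $Q(Z')\le\theta$. If $Q(Z)\ge1/2$, this has probability at most
\[
2^{k/16}(1/2+\theta)^k\le2^{-k/2}<2^{-d-1},
\]
which is a contradiction.

Let $Y$ be the support of $Q$ without $Z\cup\{x_0\}$. Then $Q(Y)\ge1/2-16/k\ge1/4$. The distribution $q:=Q(\cdot\mid Y)$ satisfies $q(x)\le4Q(x)\le64/k$ on $Y$.

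Now draw a sample of size $\Poi(k/2)$ from $Q$. It hits the points $x\in Y$ independently, with probabilities
\begin{equation}\label{eq:px}
p_x:=1-e^{-kQ(x)/2}\ge\frac{kQ(x)}{18}\ge\frac{kq(x)}{72}.
\end{equation}
Here we used $1-e^{-y}\ge y/(1+y)$ and $kQ(x)/2\le8$. The sample size is at most $k$ with probability at least $1/2$. So the set of points of $Y$ that are hit is coverable with probability at least $2^{-d-2}\ge e^{-2d}$.

\medskip\noindent\emph{Step 2: random weights and flips.} Put
\[
J=\lceil\log_2(300k)\rceil,\qquad s=10^{-8}k/J,\qquad\Gamma=s/(4r\rho).
\]
For each $x\in Y$ independently, draw $(\Lambda_x,\sigma_x)$ from Lemma~\ref{lem:moment} with $\lambda=sq(x)$. This is allowed because $sq(x)\le1/(200J)$. Set $\Lambda_{x_0}=\Gamma$ and $A=\{x\in Y:\sigma_x=1\}$. Let $K$ be a smallest subset of $A$ for which $A\setminus K$ is coverable, and let $f$ be a covering set for $A\setminus K$.

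By \eqref{eq:px}, $\Pr[x\in A]\le400Jsq(x)\le10^{-3}p_x/2$. Lemma~\ref{lem:thin} therefore gives $\E|K|\le2d/1000$. Also $\E\sum_{x\in Y}\Lambda_x\le3s$. By Markov's inequality, the event
\[
\mathcal E:=\Big\{|K|<d'\ \text{ and }\ \sum_{x\in Y}\Lambda_x\le300s\Big\}
\]
has probability at least $0.98$.

\medskip\noindent\emph{Step 3: two legal worlds.} For $z\in\{0,1\}$, world $z$ labels $x_0$ by $1$ and each $x\in Y$ by $z\oplus\sigma_x$. The source marginal $\cP$ is proportional to $\Lambda$ on $Y\cup\{x_0\}$ in the DA setup. In the PU setup it is proportional to $\Lambda$ on the positive points.

Let $T$ be the distribution with mass $1-\rho$ on $x_0$ and mass $\rho q(x)$ on each $x\in Y$. It depends neither on $z$ nor on Step 2. In case (i), the target marginal is $T$. In case (ii), it is obtained from $T$ by moving all the mass of $f$ to $x_0$.

We check that both worlds are legal on $\mathcal E$. The concepts $c_0=\{x_0\}\cup K$ and $c_1=\X\setminus K$ belong to $\C_d$. Since $A\setminus f\subseteq K\subseteq A$, the labels in world $z$ agree with $c_z$ outside $f$. Moreover,
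\begin{equation}\label{eq:Tf}
T(f)=\rho q(f)\le4\rho\theta=32\theta\eps.
\end{equation}
So $\D_\X(f)\le\eta$ in case (i), and $\D_\X(f)=0$ in case (ii).

The total weight is at most $\Gamma+300s=\Gamma(1+1200r\rho)\le(2-r)\Gamma$. Hence $\cP(x_0)\ge1/(2-r)\ge r$. For every $x\in Y$ (in the PU setup, every positive one),
\[
\cP(x)\ge\frac{sq(x)}{2\Gamma}=2r\rho q(x)\ge2r\D_\X(x).
\]
Since $\alpha\ge1-\rho\ge1/2$, the weight ratio condition holds in both setups. The remaining claims of the theorem about the hard pairs are immediate.

Finally, suppose that $\mathcal E$ holds and a classifier $\hat c$ has error at most $\eps$ in world $z$. Then
\begin{equation}\label{eq:decode}
q(\{x:\hat c(x)\ne z\})\le\frac\eps\rho+q(f)+q(K)\le\frac18+4\theta+\frac{64d}{k}<\frac12.
\end{equation}

\medskip\noindent\emph{Step 4: the worlds cannot be told apart.} Draw independent counts $N_x\sim\Poi(\Lambda_x)$ for $x\in Y\cup\{x_0\}$. Observe the counts, and the labels of the points with $N_x\ge1$. Average over Step 2, without conditioning on $\mathcal E$. The observations at different points are then independent. By Lemma~\ref{lem:moment}, their joint laws in the two worlds have total variation distance at most
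\begin{equation}\label{eq:tv}
\sum_{x\in Y}3sq(x)2^{-J}\le0.01.
\end{equation}

Suppose that some learner $(\eps,1/10)$-learns $\C_d$. We use it to guess $z$ from the observations. List the observed examples with their multiplicities in random order, keeping only the positive ones in the PU setup. Give the first $b$ to the learner, and guess arbitrarily if there are fewer. Also give it $T$ in case (i), or $a$ fresh draws from $T$ in case (ii). Guess the label that its output assigns to the larger part of $Y$ under $q$.

Given Step 2, and given that the list has at least $b$ entries, the first $b$ are i.i.d.\ from the source. We have $k\ge H/2$ and $J\le3\ln H$, so $\Gamma\ge200b$ for large $M$. By Chebyshev's inequality, $N_{x_0}<b$ has probability at most $0.01$. In case (ii), \eqref{eq:Tf} shows that drawing the unlabeled sample from $T$ instead of $\D_\X$ changes its law by at most $32\theta\eps a\le0.01$, again for large $M$.

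By \eqref{eq:decode}, the guess is thus correct in each world with probability at least
\[
1-0.02-0.01-0.01-0.1=0.86.
\]
This contradicts \eqref{eq:tv}.
\end{proof}

\subsection{The upper bound}

The next lemma relates the profile to the test that Algorithm~1 performs.

\begin{lemma}\label{lem:sep}
Let $x_1,\dots,x_{2k},u_1,\dots,u_n$ be i.i.d.\ from any distribution. Let $t\le k/2$ be a nonnegative integer, and suppose that $k+\tau\le\theta n$. The probability that some $f\in\F$ contains all but at most $t$ of the $x_i$, and at most $\tau$ of the $u_j$, is at most $3^t\cov(k,\theta)$.
\end{lemma}

\begin{proof}
For a set $I$ of $k$ indices, let $E_I$ be the event that some $f\in\F$ contains every $x_i$ with $i\in I$ and at most $\tau$ of the $u_j$. Let $Q$ be the empirical distribution of the $k+n$ points $(x_i)_{i\in I},u_1,\dots,u_n$. On $E_I$, the set $f$ has $Q(f)\le(k+\tau)/(k+n)\le\theta$. By exchangeability, given $Q$, the points indexed by $I$ are a uniform sample without replacement from these $k+n$ points. Lemma~\ref{lem:replace} gives $\Pr[E_I]\le\cov(k,\theta)$.

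Suppose that the event in the statement occurs. A uniformly random $I$ avoids the at most $t$ uncovered indices with probability at least
\[
\prod_{i=0}^{t-1}\frac{k-i}{2k-i}\ge3^{-t},
\]
and in that case $E_I$ occurs. Averaging over $I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M_1$ be a large absolute constant, and put
\[
\eps_0=\frac{\eps}{25},\quad j=\lceil M_1L\rceil,\quad k=jH,\quad m=\Big\lceil\frac{4k}{\eps_0}\Big\rceil,\quad n=\Big\lceil\frac{\eps_0a}{2}\Big\rceil,\quad t=\Big\lfloor2+4\ln\frac{64(3m)^{2d}}{\delta}\Big\rfloor.
\]
Since $H>\claw(d,\theta)$, we have $\cov(H,\theta)<2^{-d}$. If $k$ draws are covered, then so is each of $j$ disjoint groups of $H$ draws. The groups are independent, so
\begin{equation}\label{eq:amp}
\cov(k,\theta)\le2^{-jd}.
\end{equation}
Both $t$ and $\ln((30m)^d/\delta)$ are $O(d(L+\ln M_1))$, whereas $k\ge jd\ge M_1dL$. We can therefore fix $M_1$ so that
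\begin{equation}\label{eq:const}
t\le k/2,\qquad e^{-k/6}\le\delta/8,\qquad(30m)^d\big(2e^{-k/2}+3^t2^{-jd}\big)\le\delta/8.
\end{equation}
We then take $M$ large enough that $rb\ge2m$, that $\tau=\theta\eps_0a/4\ge k$, and that $\eta a\le\tau/2$. These imply $k+\tau\le\theta n$, $\eps_0a\ge4k$ and $\eta\le\eps_0$.

Fix a legal pair, with witnesses $c^\star$ and $f^\star$.

\medskip\noindent\emph{Step 1: $c^\star$ is admissible.} Almost surely, $f^\star$ contains every source example that $c^\star$ misclassifies. By Lemma~\ref{lem:chernoff}, $|f^\star\mid S^U|>\tau$ has probability at most $e^{-\tau/6}\le\delta/8$.

\medskip\noindent\emph{Step 2: the source contains an unbiased sample.} In the PU setup, let $\mu=\D_+$ and $U=c^\star\setminus f^\star$. In the DA setup, let $\mu=\D_\X$ and $U=\X\setminus f^\star$. On subsets of $U$, the measure $\mu$ equals $\D_\X/\alpha$ and $\D_\X$, respectively. So every $R\subseteq U$ of positive target mass satisfies
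\begin{equation}\label{eq:same}
\mu(R)\ge\D_\X(R)\qquad\text{and}\qquad\mu(\cdot\mid R)=\D_\X(\cdot\mid R).
\end{equation}

By the weight ratio condition, $\cP=r\mu+(1-r)\cP'$ for some distribution $\cP'$. Generate each source instance by tossing a coin of bias $r$. On heads, take the next term of an infinite i.i.d.\ sequence from $\mu$. On tails, draw from $\cP'$. Let $G$ consist of the first $m$ terms of the sequence. It is an i.i.d.\ sample from $\mu$, independent of $S^U$. By Lemma~\ref{lem:chernoff}, all of $G$ occurs in the source sample, except with probability $e^{-m/4}\le\delta/8$.

\medskip\noindent\emph{Step 3: admissible concepts are accurate on $U$.} For $c\in\C$, let $R_c=(c\triangle c^\star)\cap U$. Almost surely, all source examples outside $f^\star$ are labeled by $c^\star$. Then each $c$ misclassifies every source example in $R_c$.

The family $\cR=\{R_c:\D_\X(R_c)\ge\eps_0\}$ has VC dimension at most $d$. By Lemma~\ref{lem:cover}, it has a cover $\cR_0\subseteq\cR$ at scale $1/m$ under $\mu$, with $|\cR_0|\le(30m)^d$. The differences $R\setminus R'$ of members of $\cR$ have at most $(3m)^{2d}$ traces on $2m$ points. By Lemma~\ref{lem:rel}, except with probability $\delta/8$,
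\begin{equation}\label{eq:few}
\text{every such difference of $\mu$-mass at most $1/m$ contains at most $t$ entries of $G$.}
\end{equation}

Fix $R\in\cR_0$. By \eqref{eq:same} and Lemma~\ref{lem:chernoff}, $R$ contains at least $2k$ entries of $G$ and at least $n$ entries of $S^U$, except with probability $2e^{-k/2}$. Given which entries fall in $R$, these entries are i.i.d.\ from $\D_\X(\cdot\mid R)$. Apply Lemma~\ref{lem:sep} to the first $2k$ of them in $G$ and the first $n$ of them in $S^U$. Then take a union bound over $\cR_0$, using \eqref{eq:amp} and \eqref{eq:const}. Except with probability $\delta/8$,
\begin{equation}\label{eq:nosep}
|(R\setminus f)\mid G|>t\quad\text{for all }R\in\cR_0\text{ and all }f\in\F\text{ with }|f\mid S^U|\le\tau.
\end{equation}

The four good events so far hold together with probability at least $1-\delta/2$. Assume that they do, and suppose that $c$ is admissible, with witness $f$, and that $R_c\in\cR$. Choose $R\in\cR_0$ with $\mu(R\triangle R_c)\le1/m$. The set $f$ contains every entry of $G$ in $R_c$. By \eqref{eq:few}, it contains all but at most $t$ of the entries of $G$ in $R$. This contradicts \eqref{eq:nosep}. Hence every admissible $c$ has $\D_\X(R_c)<\eps_0$.

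\medskip\noindent\emph{Step 4: the error of the output.} By Step 1, the output $\hat c$ is admissible. In the DA setup this gives $\err_\D(\hat c)\le\eps_0+\eta\le\eps$.

In the PU setup we know that $\D_\X(c^\star\setminus\hat c)\le\eps_0+\eta$, and we bound the false positives as in \cite{LLYL02}. Since $c^\star$ is admissible, $|\hat c\mid S^U|\le|c^\star\mid S^U|$. Equivalently,
\[
|(\hat c\setminus c^\star)\mid S^U|\le|(c^\star\setminus\hat c)\mid S^U|.
\]
Apply Lemma~\ref{lem:rel} to $S^U$ and the sets $c\setminus c^\star$ and $c^\star\setminus c$ for $c\in\C$, with failure probability $\delta/2$. Since $a\ge MdL/\eps$, for large $M$ we have
\[
\beta\le\frac1a\ln\frac{32(2ea/d)^d}{\delta}\le\eps_0.
\]
The two inequalities of the lemma give
\[
\D_\X(\hat c\setminus c^\star)\le4\D_\X(c^\star\setminus\hat c)+12\beta\le16\eps_0+4\eta.
\]
Therefore, with probability at least $1-\delta$,
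\[
\err_\D(\hat c)\le\D_\X(f^\star)+\D_\X(R_{\hat c})+\D_\X(\hat c\setminus c^\star)\le17\eps_0+5\eta\le\eps.\qedhere
\]
\end{proof}

\end{document}
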